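# Sharp Worst-Case Bounds for the Discretization of Stochastic Project Scheduling Problems

Claude

*Autonomous unpublished manuscript*

**Summary:** The two-stage scheduling procedure of Cleef and Gaul requires completion times with finitely many realizations. Suppose that each bounded random completion time is replaced by one with at most $k$ realizations, without using the deadline or the deterministic activities. The worst-case loss in expected cost is determined up to absolute constants, for every network without parallel random activities and every $k\ge2$. If penalty rate times range is at most 1 for each activity, an event incident with $\delta$ random activities contributes

- $\delta/k^2$ under the best deterministic, shift-invariant rule that treats activities separately,
- $\min\{\delta,\sqrt{\delta\log k}\}/k^2$ under the best coordinated deterministic choice,
- $\sqrt\delta/k^2$ in expectation under the best random choice.

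Unequal weights are covered as well. An example shows that project networks are extremal among simple recourse programs with $n$ variables and between $n$ and $n^2$ random rows.

## 1. Introduction

Let $G=(V,X)$ be a finite acyclic digraph whose arcs are the activities of a project with random completion times $Y_x$, $x\in X$. In the model of CLEEF/GAUL (1982) durations are planned in advance, subject to a deadline, and deviations from the realized times are charged linearly. Their procedure solves this problem exactly when every $Y_x$ has finitely many realizations. For other distributions they refer to the approximation results of KALL (1974) and to empirical distribution functions. This paper determines how accurate that preliminary step can be made.

The classical method partitions the range of each $Y_x$ and uses conditional means or endpoints, see e.g. HUANG/ZIEMBA/BEN-TAL (1977), BIRGE/WETS (1986). With $k$ realizations the error for one activity has order $k^{-2}$, the best order for piecewise linear approximation of convex functions, see e.g. ROTE (1992). Addition over $m$ activities gives $m/k^2$. Under sampling the errors of different activities partly cancel, but the general rate is only $k^{-1/2}$, see e.g. SHAPIRO/DENTCHEVA/RUSZCZYŃSKI (2009). Worst-case limits for scenario reduction, measured in Wasserstein distance, are given by RUJEERAPAIBOON/SCHINDLER/KUHN/WIESEMANN (2017).

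The closest geometric results concern short sums of absolute values of linear forms, see BOURGAIN/LINDENSTRAUSS (1988), TALAGRAND (1990), MATOUŠEK (1996). Their exponents tend to that of sampling as the dimension grows. The lower bounds for cut sparsifiers, see CARLSON/KOLLA/SRIVASTAVA/TREVISAN (2019), concern the removal of arcs. They give no information once every arc keeps several realizations.

The main result of this paper is that the rate $k^{-2}$ and the cancellation can be had together, and that the attainable cancellation can be read off from the network. Assume bounded completion times, with penalty rate times range at most 1. For $n$ events and $m$ random activities, an expected loss of order $\sqrt{nm}/k^2$ is then attainable. For the complete bipartite network on $p+p$ events this replaces $p^2/k^2$ by $p^{3/2}/k^2$.

Matching lower bounds, expressed by the degrees of the events, are proved for every network without parallel random activities. They apply to all discretizations that do not use the deterministic part of the project. They also show that a deterministic choice pays an additional factor $\sqrt{\log k}$ at events of large degree. These are worst-case statements: the hard distributions depend on $k$, and no lower bound is claimed for a fixed smooth distribution as $k\to\infty$.

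Several ideas are borrowed. Random rounding which preserves means within small cells occurs in HABER (1967) and BOURGAIN/LINDENSTRAUSS (1988). The norm (3) below, and its splitting into large and small entries, come from MONTGOMERY-SMITH (1990). The lower bound uses a classical Riesz product.

Section 2 defines the losses. Section 3 gives the construction and section 4 the lower bounds. Section 5 treats bipartite networks and general simple recourse.

## 2. Formulation of the Problem

Throughout, $k\ge2$ is an integer, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive absolute constants which may change from line to line.

An activity $x\in X$ has a crash time $y_x^0\ge0$, a bounded completion time $Y_x\ge y_x^0$, and cost coefficients satisfying $-q_x^+<q_x^-\le o_x$. Planning the duration $d$ has expected cost

$$
\begin{aligned}
\Phi_x(d)&=b_x-o_xd+q_x^+\,\mathsf E(Y_x-d)^++q_x^-\,\mathsf E(d-Y_x)^+\\
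&=b_x-q_x^-\,\mathsf EY_x-(o_x-q_x^-)\,d+q_xH_x(d),
\end{aligned}\tag{1}
$$

where $q_x=q_x^++q_x^->0$ and $H_x(d)=\mathsf E(Y_x-d)^+$. Only the marginal distributions enter.

The *range* of $Y_x$ is the smallest closed interval containing its support. Its length is denoted by $\ell_x$. Given weights $\omega_x>0$, the data are *admissible* if $q_x\ell_x\le\omega_x$ for all $x\in X$.

A *frame* completes $G$ to a project. It adds events and deterministic activities, so that the network is acyclic and every event lies on a path from a source $s$ to a sink $t$. It also prescribes a feasible deadline $\lambda$. A deterministic activity has a duration $d$ between its crash and normal times and costs $b-od$ with $o\ge0$.

A *schedule* is a vector $\pi$ of event times with $\pi_s=0$. Since (1) is nonincreasing, a random activity $x=(i,j)$ receives all the available time $d_x(\pi)=\pi_j-\pi_i$. The problem of Cleef and Gaul therefore reads

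$$
Z(\pi)=\Psi(\pi)+\sum_{x\in X}q_xH_x(d_x(\pi))=\text{Min!}\tag{2}
$$

The polyhedral convex function $\Psi$ collects the other costs. It equals $+\infty$ if a crash time or the constraint $\pi_t\le\lambda$ is violated.

A *substitute* for $Y_x$ is a distribution with at most $k$ realizations in the range of $Y_x$. Substitutes for all $x\in X$ give functions $\tilde H_x$ and $\tilde Z$. Their *loss* in a frame is

$$
\max\{Z(\tilde\pi)-\min Z\mid \tilde\pi\text{ minimizes }\tilde Z\}.
$$

The substitutes may not depend on the frame. Otherwise one could solve (2) first and fit them to its solution. Three quantities are considered.

- $\Delta_{\rm ran}=\sup_{\text{data}}\ \inf_{\text{random substitutes}}\ \sup_{\text{frames}}\ \mathsf E\,\text{loss}$. The supremum is over admissible data. The random choice may depend on $G$ and on all data of all random activities.
- $\Delta_{\rm det}$ is defined in the same way with non-random substitutes. Thus one discretization has to serve for every frame.
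- $\Delta_{\rm sep}=\inf_{\text{rules}}\ \sup_{\text{data}}\ \sup_{\text{frames}}\ \text{loss}$. A *rule* is a deterministic map from distributions to substitutes which commutes with shifts of the time axis. It is applied to each activity separately.

For a vector $a$ and $L\in\mathbb N$ define the norm

$$
\|a\|_{[L]}=\max\sum_{g=1}^{L}\|a_{P_g}\|,\tag{3}
$$

where the maximum is over all partitions of the coordinates into possibly empty classes $P_1,\dots,P_L$. Then $\|a\|_{[1]}=\|a\|$. Put $\|a\|_{[\infty]}=\sum|a_i|$. For a vector of $\delta$ ones, (3) equals $\min\{\delta,\sqrt{\delta L}\}$ up to a factor $\sqrt2$.

Let $\omega^v$ be the vector of weights of the arcs of $G$ incident with $v$, and put

$$
W_L=\sum_{v\in V}\|\omega^v\|_{[L]},\qquad L_k=\lceil\log_3k\rceil .
$$

Theorems 1 and 2 will show that, for $G$ without parallel arcs,

$$
\Delta_{\rm ran}\asymp\frac{W_1}{k^2},\qquad
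\Delta_{\rm det}\asymp\frac{W_{L_k}}{k^2},\qquad
\Delta_{\rm sep}\asymp\frac{W_\infty}{k^2},\tag{4}
$$

where $\asymp$ means equality up to absolute constant factors.

## 3. Construction of the Substitutes

A distribution $\mu$ of bounded support with mean $\bar y$ is a mixture of distributions with mean $\bar y$ and at most two realizations. This is familiar from the Skorokhod embedding. Explicitly, with probability $\mu\{\bar y\}$ take the point mass at $\bar y$. Distribute the remaining probability over the pairs $y'<\bar y<y''$ according to

$$
\frac{(y''-y')\,\mu(dy')\,\mu(dy'')}{\int(y-\bar y)^+\,\mu(dy)},\tag{5}
$$

and give $y',y''$ the masses $(y''-\bar y)/(y''-y')$ and $(\bar y-y')/(y''-y')$. Integration over the other member of the pair shows that the expected distribution is $\mu$.

Put $J=\lfloor k/2\rfloor$ and

$$
h=2/J\le6/k,\qquad w_x=h^2\omega_x .
$$

A constant completion time is left unchanged. Otherwise normalize the range of $Y_x$ to $[0,1]$ and let $Q$ be its quantile function. Divide $(0,1)$ into the *strata*

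$$
\{u\mid(a-1)h<u+Q(u)\le ah\},\qquad a=1,\dots,J,
$$

and omit those of measure zero. The distribution of $Y_x$ becomes $\sum_ap_a\mu_a$, where the ranges $I_a$ of the $\mu_a$ follow one another from left to right, possibly with common endpoints, and

$$
p_a\le h,\qquad |I_a|\le h.\tag{6}
$$

Replace each $\mu_a$ by a random $\tilde\mu_a$ according to (5). The substitute $\sum_ap_a\tilde\mu_a$ has at most $k$ realizations and the same mean as $Y_x$. Do this independently for all activities. With $e_x=q_x(\tilde H_x-H_x)$ one has, in every frame,

$$
\tilde Z(\pi)-Z(\pi)=\sum_{x\in X}e_x(d_x(\pi)).\tag{7}
$$

Call a random function $e$ on $\mathbb R$ *$(w,R)$-regular* if there is a non-random continuous nondecreasing $\rho:\mathbb R\to[0,R]$ such that, for all $d,d'$,

$$
\mathsf Ee(d)=0,\qquad |e(d)|\le w,\qquad |e(d)-e(d')|\le w\,|\rho(d)-\rho(d')|.\tag{8}
$$

**Lemma 1:** (a) *$e_x$ is $(w_x,k)$-regular.*

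(b) *Let $\gamma$ be a subgradient of $q_xH_x$ at a fixed point $d^*$, and put*

$$
D_x(d)=q_xH_x(d)-q_xH_x(d^*)-\gamma(d-d^*).
$$

*There is a $(w_x,10)$-regular function $\bar e_x$, determined by $e_x$, with $|e_x-\bar e_x|\le D_x/2$.*

**Proof:** If $\ell_x=0$, then $e_x=0$. Otherwise, by scaling, it suffices to treat the range $[0,1]$ with $q_x=\omega_x=1$. The index $x$ is omitted.

(a) Stratum $a$ contributes $p_a\int(y-d)^+(\tilde\mu_a-\mu_a)(dy)$ to $e(d)$. This term has expectation zero and is $p_a$-Lipschitz. It vanishes outside the interior of $I_a$, because mass and mean are preserved. Hence $|e|\le h^2/2$, and (8) holds with $w=h^2$ and

$$
\rho(d)=h^{-2}\sum_ap_a\,|I_a\cap(-\infty,d]|\le h^{-1}\le k.
$$

(b) First it is shown that

$$
h^2\,|\rho(d)-\rho(d^*)|\le D(d)+3h^2.\tag{9}
$$

Let $d>d^*$; the other case is symmetric. Then

$$
D(d)\ge\int_{d^*}^d\mathsf P(d^*<Y\le y)\,dy.
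$$

Let $a_1<a_2<\cdots$ be the strata for which $I_a\cap[d^*,d]$ has positive length. In the interior of $I_{a_j}$ the integrand is at least $M_j=\sum_{1<i<j}p_{a_i}$. By (6), the strata with $M_j\ge h$ contribute at most $D(d)$ to the left side of (9). The others have total mass at most $3h$ and contribute at most $3h^2$. This proves (9).

Let $\bar d$ be the point nearest to $d$ in the interval $\{y\mid|\rho(y)-\rho(d^*)|\le5\}$, and put $\bar e(d)=e(\bar d)$. The function $d\mapsto\rho(\bar d)-\rho(d^*)+5$ shows that $\bar e$ is $(h^2,10)$-regular. If $\bar d\ne d$, then (9) gives $D(d)\ge2h^2\ge2|e(d)-\bar e(d)|$. ■

Two known results are needed. From now on the $\varepsilon_i$ are independent uniform signs.

*Dudley's bound* (see LEDOUX/TALAGRAND (1991), chapter 11). If $S\subset\mathbb R^m$ lies in the ball of radius $r_0$ about $0$ and is covered by $N(r)$ balls of radius $r$, then

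$$
\mathsf E\sup_{a\in S}\Big|\sum_i\varepsilon_ia_i\Big|\le C\int_0^{r_0}\sqrt{\log(2N(r))}\,dr.
$$

*Haussler's bound* (HAUSSLER (1995)). Let $S\subset[0,1]^m$ have pseudo-dimension at most $n\ge1$. This means that for no $n+1$ coordinates $i$ and thresholds $r_i$ do the conditions $a_i>r_i$ show all $2^{n+1}$ patterns on $S$. Then for every probability vector $P$ and $0<\eta\le1$, the set $S$ has an $\eta$-net of at most $(30/\eta)^n$ points in the distance $\sum_iP_i|a_i-a_i'|$.

**Lemma 2:** *Let $e_1,\dots,e_m$ be independent, let $e_i$ be $(w_i,R)$-regular with $w_i>0$ and $R\ge2$, and let $T_1,\dots,T_m$ be linear forms on $\mathbb R^n$. Then*

$$
\mathsf E\sup_{z\in\mathbb R^n}\Big|\sum_ie_i(T_iz)\Big|\le C\sqrt{n\log R}\;\|w\|.
$$

**Proof:** The vectors $(\rho_i(T_iz)/R)_i$ form a set of pseudo-dimension at most $n$. Indeed, any $n+1$ of the forms satisfy a nontrivial relation $\sum\alpha_iT_i=0$. Suppose that the thresholds are exceeded at $z$ exactly for $\alpha_i>0$, and at $z'$ exactly for $\alpha_i\le0$. Monotonicity of the $\rho_i$ gives $\sum\alpha_i(T_iz-T_iz')>0$, a contradiction.

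By (8),

$$
\sum_i\big(e_i(T_iz)-e_i(T_iz')\big)^2\le2\sum_iw_i^2\,|\rho_i(T_iz)-\rho_i(T_iz')|.
$$

Apply Haussler's bound with $P_i=w_i^2/\|w\|^2$ and $\eta=r^2/(2R)$, $0<r\le1$. For every outcome of the $e_i$, the vectors $(e_i(T_iz))_i$ have norm at most $\|w\|$ and are covered by $(60R/r^2)^n$ balls of radius $r\|w\|$.

The $e_i$ are independent and centered. By symmetrization, the expectation in question is at most $2\,\mathsf E\sup_z|\sum\varepsilon_ie_i(T_iz)|$. Dudley's bound, applied conditionally on the $e_i$, completes the proof. ■

**Lemma 3:** *Let $e_x$, $x\in X$, be independent and $(w_x,R)$-regular, where $R\ge2$, and let $L\in\mathbb N$ satisfy $\ln R\le3L$. Then*

$$
\mathsf E\sup_{\pi\in\mathbb R^V}\Big|\sum_{x\in X}e_x(d_x(\pi))\Big|\le Ch^2W_L.
$$

**Proof:** Put $\nu_v=h^2\|\omega^v\|_{[L]}$. Assign each arc to an endpoint $v$ with the smaller $\nu_v$. Call the arc *heavy* if $w_x>\nu_v/L$, and *light* otherwise.

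By (3), fewer than $L$ heavy arcs are assigned to $v$, and so their $w_x$ sum to at most $\nu_v$. All heavy arcs together contribute at most $\sum_v\nu_v$.

The light arcs assigned to $v$ satisfy

$$
\sum w_x^2\le2\nu_v^2/L.\tag{10}
$$

Otherwise one could successively form $L$ disjoint classes of them, each with sum of squares in $(\nu_v^2/L^2,\,2\nu_v^2/L^2]$. This would contradict (3).

For $l\in\mathbb Z$ put $V_l=\{v\mid\nu_v\ge2^l\}$, and let $X_l$ consist of the light arcs assigned to $V_l\setminus V_{l+1}$. Both endpoints of these arcs lie in $V_l$, and (10) gives $\sum_{x\in X_l}w_x^2\le8\cdot4^l|V_l|/L$. By lemma 2 with $n=|V_l|$, the set $X_l$ contributes at most $C2^l|V_l|$. Finally,

$$
\sum_l2^l|V_l|\le2\sum_v\nu_v=2h^2W_L.\qquad■
$$

**Theorem 1:** *For every $G$ and all admissible data the following hold.*

(a) *In each frame, the random substitutes constructed above have expected loss at most $CW_1/k^2$.*

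(b) *The expected supremum of their loss over all frames is at most $CW_{L_k}/k^2$.*

(c) *The rule which replaces each $\mu_a$ by its mean has loss at most $CW_\infty/k^2$ in every frame.*

*In* (a) *and* (b) *the same bounds hold for $|\min\tilde Z-\min Z|$.*

**Proof:** The loss is at most twice the supremum of the absolute value of (7), and the error of the optimal value is at most this supremum. So (b) follows from lemma 1(a) and lemma 3. The bound $|e_x|\le w_x$ used only the preservation of masses and means within the $I_a$, which gives (c).

For (a), let $\pi^*$ minimize $Z$ and put $Z^*=Z(\pi^*)$. By the sum rule for subdifferentials, subgradients of the $q_xH_x$ at the points $d_x(\pi^*)$ can be chosen so that

$$
Z(\pi)-Z^*\ge\sum_xD_x(d_x(\pi))\quad\text{for all }\pi.
$$

Take the functions $\bar e_x$ of lemma 1(b) and put $\Xi=\sup_\pi|\sum_x\bar e_x(d_x(\pi))|$. Lemma 3 with $R=10$ and $L=1$ gives $\mathsf E\,\Xi\le CW_1/k^2$. For feasible $\pi$, (7) yields

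$$
|\tilde Z(\pi)-Z(\pi)|\le\Xi+\tfrac12(Z(\pi)-Z^*).
$$

If $\tilde\pi$ minimizes $\tilde Z$, it follows that

$$
Z^*+\tfrac12(Z(\tilde\pi)-Z^*)-\Xi\le\tilde Z(\tilde\pi)\le\tilde Z(\pi^*)\le Z^*+\Xi.
$$

Hence the loss is at most $4\Xi$, and $|\min\tilde Z-Z^*|\le\Xi$. ■

By (b), a random draw has loss $O(W_{L_k}/k^2)$ in all frames simultaneously with probability at least $1/2$. Fixing such a draw bounds $\Delta_{\rm det}$. Thus all three upper bounds in (4) are proved.

## 4. Hard Distributions and Lower Bounds

Assume that $G$ has no parallel arcs. Number its vertices $1,\dots,n$ so that $i<j$ for every arc $(i,j)$.

Fix $L\in\mathbb N\cup\{\infty\}$. Reversing all arcs and the direction of time does not change the quantities in (4). One may therefore assume that the $[L]$-norms of the weight vectors of the incoming arcs sum to at least $W_L/2$.

For a partition $V=A\cup B$, let $X^*$ be the set of arcs from $A$ to $B$. For $v\in B$, let $X_v$ consist of the arcs of $X^*$ ending in $v$, and let $\omega_*^v$ be their weight vector. Under a uniformly random partition, $v$ lies in $B$ with probability $1/2$, and each incoming arc then belongs to $X_v$ with probability $1/2$. By Jensen's inequality some partition satisfies

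$$
\sum_{v\in B}\|\omega_*^v\|_{[L]}\ge W_L/8.\tag{11}
$$

Put $K=16k$, let $\zeta$ be a primitive $K$-th root of unity, and define

$$
\chi_g(\tau)=\operatorname{Re}\zeta^{3^g\tau},\qquad \tau\in\mathbb Z,\quad 0\le g<L_k.
$$

Since $3^{L_k}<K$, the function $\chi_g$ has mean $0$ and mean square $1/2$ on $\{0,\dots,K-1\}$. Since $3^g$ is odd,

$$
\chi_g(\tau+K/2)=-\chi_g(\tau).\tag{12}
$$

Each $x=(i,v)\in X^*$ receives a class $g(x)$, specified later, and the data

$$
Y_x=2K(v-i)+N_x,\qquad
\mathsf P(N_x=\tau)=\frac{1+\chi_{g(x)}(\tau)}{2K}\quad(0\le\tau<2K),\qquad
q_x^+=\frac{\omega_x}{2K}.\tag{13}
$$

The other arcs of $G$ receive $Y_x\equiv1$ and $q_x^+=1$. For all arcs put $y_x^0=b_x=o_x=q_x^-=0$. These data are admissible.

Consider arbitrary substitutes. Let $k_x$ be their numbers of realizations; for use in section 5, lemmas 4 and 5 do not assume $k_x\le k$. Let $F_x$ be the distribution function of $N_x$, and $\tilde F_x$ that of the correspondingly shifted substitute.

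Signs $\varepsilon_i$, $i\in A$, define shifts $U_i=0$ for $\varepsilon_i=1$ and $U_i=K/2$ for $\varepsilon_i=-1$. For $v\in B$ put

$$
u_v(y)=2K\sum_{x=(i,v)\in X_v}\omega_x\,(F_x-\tilde F_x)(y+U_i).
$$

This is a scaled error in the marginal cost of moving event $v$. The next lemma turns it into a loss.

**Lemma 4:** *Let signs $\varepsilon_i$, $i\in A$, be given, together with numbers $y_v\in\{-\frac12,\frac12,\dots,K-\frac12\}$ and $\theta_v\in\mathbb R$, $v\in B$. There is a frame, not depending on the substitutes, in which every minimizer $\tilde\pi$ of $\tilde Z$ satisfies*

$$
Z(\tilde\pi)-\min Z\ge\frac1{8K^2}\sum|\theta_v|.
$$

*The sum extends over those $v$ for which $\theta_v$ lies strictly between $0$ and $u_v(y_v)$.*

**Proof:** One may assume $X^*\ne\varnothing$. Add a source $s$, a sink $t$, and deterministic activities $(s,v)$, $(v,t)$ for all $v\in V$. Their normal times equal the deadline $\lambda=2K(n+1)$. Crash times $\alpha$ and $\lambda-\alpha'$ on these two activities confine $\pi_v$ to $[\alpha,\alpha']$. Choose them so that

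$$
\pi_i=2Ki-U_i\quad(i\in A),\qquad \pi_v=2Kv+z_v,\quad|z_v-y_v|\le\tfrac12\quad(v\in B).
$$

The windows of length zero force $\pi_t=\lambda$. Every arc of $G$ has $d_x(\pi)\ge K/2$. Thus its crash time is respected, and the arcs outside $X^*$ cost nothing in either problem.

Consequently both problems separate into one problem for each $z_v$. The true cost of $X_v$ is $\sum q_x\mathsf E(N_x-U_i-z_v)^+$. It is affine on the window of $z_v$, whose endpoints are consecutive integers. The difference of the two nonnegative cost rates of $(s,v)$ and $(v,t)$ can be any real number. Choose it so that the total true slope is $\theta_v/(2K)^2$.

In the substitute problem the right derivative at $y_v$ is then $(\theta_v-u_v(y_v))/(2K)^2$. If $0<\theta_v<u_v(y_v)$, every substitute minimizer has $z_v\ge y_v$, whereas the true minimizer is $y_v-\frac12$. This costs at least $\theta_v/(8K^2)$. If $u_v(y_v)<\theta_v<0$, the sides are exchanged. The remaining coordinates contribute nonnegative losses. ■

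To find large values of $u_v$, consider the increments

$$
\Gamma_v(\tau)=u_v(\tau+\tfrac12)-u_v(\tau-\tfrac12),\qquad\tau=0,\dots,K-1.
$$

Put

$$
a_x(\tau)=2K\big[(F_x-\tilde F_x)(\tau+\tfrac12)-(F_x-\tilde F_x)(\tau-\tfrac12)\big],\qquad
f_x(\tau)=\tfrac12\big[a_x(\tau)-a_x(\tau+K/2)\big].
$$

Writing $\varepsilon_x=\varepsilon_i$ for $x=(i,v)$, one gets

$$
\Gamma_v(\tau)=\Gamma_v^0(\tau)+S_v(\tau),\qquad S_v(\tau)=\sum_{x\in X_v}\varepsilon_x\omega_xf_x(\tau),\tag{14}
$$

where $\Gamma_v^0$ does not depend on the signs. The $\varepsilon_x$, $x\in X_v$, are independent, because there are no parallel arcs.

If $\tilde F_x$ has no jump in $(\tau-\frac12,\tau+\frac12]$ and $0\le\tau<2K$, then $a_x(\tau)=1+\chi_{g(x)}(\tau)$. Hence (12) gives

$$
f_x(\tau)=\chi_{g(x)}(\tau)\quad\text{for all but at most }2k_x\text{ values }\tau\in\{0,\dots,K-1\}.\tag{15}
$$

The exceptional values of $f_x$ may be large. They are controlled by the *contraction principle* (LEDOUX/TALAGRAND (1991), section 4.2): for finite $S\subset\mathbb R^m$ and 1-Lipschitz functions $\varphi_i$,

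$$
\mathsf E\max_{a\in S}\sum_i\varepsilon_i\varphi_i(a_i)\le\mathsf E\max_{a\in S}\sum_i\varepsilon_ia_i.
$$

**Lemma 5:** *Fix the substitutes and $v\in B$ with $X_v\neq\varnothing$. Let the signs be random.*

(a) *If $\tau$ is uniform on $\{0,\dots,K-1\}$ and independent of the signs, then*

$$
\mathsf P\big(|\Gamma_v(\tau)|\ge\tfrac14\|\omega_*^v\|\big)\ge\frac1{32}\Big(1-\frac{8\kappa_v}K\Big),\qquad
\kappa_v=\frac{\sum_{x\in X_v}\omega_x^2k_x}{\|\omega_*^v\|^2}.
$$

(b) *Let $X_{v,g}$ consist of the arcs of class $g$ in $X_v$. Let $\sigma_g\in\{-1,0,1\}$ be the sign of $\sum_{x\in X_{v,g}}\varepsilon_x\omega_x$, and put $\beta_x=\mathsf E\,\varepsilon_x\sigma_{g(x)}$. Then $\beta_x\ge0$ and*

$$
\mathsf E\max_\tau|\Gamma_v(\tau)|\ge\sum_{x\in X_v}\omega_x\beta_x\Big(\frac12-\frac{4k_x}K\Big),\qquad
\sum_{x\in X_v}\omega_x\beta_x\ge\frac1{\sqrt3}\sum_g\|\omega_{X_{v,g}}\|.
$$

**Proof:** Every sum $S=\sum\varepsilon_ia_i$ satisfies $\mathsf ES^4\le3\|a\|^4$. The inequalities of Paley–Zygmund and Hölder therefore give

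$$
\mathsf P(|S|\ge\|a\|/2)\ge3/16,\qquad\mathsf E|S|\ge\|a\|/\sqrt3.\tag{16}
$$

(a) The quantity $\|\omega_*^v\|^{-2}\sum_x\omega_x^2\min\{1,f_x(\tau)^2\}$ lies in $[0,1]$. By (15) its mean is at least $\frac12-2\kappa_v/K$. So it is at least $\frac14$ with probability at least $\frac13(1-8\kappa_v/K)$.

For such a $\tau$, (16) gives $|S_v(\tau)|\ge\|\omega_*^v\|/4$ with probability at least $3/16$. By symmetry, on at least half of this event $S_v(\tau)\Gamma_v^0(\tau)\ge0$. Now (14) proves (a).

(b) Since $\sigma_{g(x)}$ is nondecreasing in $\varepsilon_x$, one has $\beta_x\ge0$. Moreover

$$
\sum_{x\in X_{v,g}}\omega_x\beta_x=\mathsf E\Big|\sum_{x\in X_{v,g}}\varepsilon_x\omega_x\Big|,
$$

so the second inequality follows from (16).

For the first, let $\bar f_x$ be $f_x$ truncated to $[-1,1]$. Use $|\Gamma_v^0+S_v|+|\Gamma_v^0-S_v|\ge2S_v$, the symmetry of the signs, and the contraction principle. This gives

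$$
\mathsf E\max_\tau|\Gamma_v(\tau)|\ge\mathsf E\max_\tau S_v(\tau)\ge\mathsf E\max_\tau\sum_x\varepsilon_x\omega_x\bar f_x(\tau).\tag{17}
$$

Consider the Riesz product

$$
\Pi(\tau)=\prod_{0\le g<L_k}\big(1+\sigma_g\chi_g(\tau)\big)\ge0.
$$

A nontrivial combination of these powers $3^g$ with coefficients $0,\pm1$ is nonzero and smaller than $K$ in absolute value. Hence $\sum_\tau\Pi(\tau)=K$ for all signs, and $\Pi/K$ is a probability vector. The $\sigma_g$ are centered and depend on disjoint sets of signs, so

$$
\mathsf E\,\varepsilon_x\Pi(\tau)=\beta_x\chi_{g(x)}(\tau).
$$

Bound the last maximum in (17) from below by the average with respect to $\Pi/K$. Its expectation is

$$
\sum_x\omega_x\beta_x\,\frac1K\sum_\tau\bar f_x(\tau)\chi_{g(x)}(\tau).
$$

By (15), each inner average is at least $\frac12-4k_x/K$. ■

**Theorem 2:** *For every $G$ without parallel arcs, all positive weights and all $k\ge2$,*

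$$
\Delta_{\rm ran}\ge c\,\frac{W_1}{k^2},\qquad
\Delta_{\rm det}\ge c\,\frac{W_{L_k}}{k^2},\qquad
\Delta_{\rm sep}\ge c\,\frac{W_\infty}{k^2}.
$$

*Completion times with at most $32k$ realizations suffice, and the bounds hold whichever minimizer of $\tilde Z$ is selected.*

**Proof:** Here $k_x\le k=K/16$.

*Random substitutes.* Use (11) with $L=1$ and put $g\equiv0$. Choose a random frame in lemma 4 by taking uniform signs $\varepsilon_i$ and

$$
y_v=\tau_v\pm\tfrac12,\qquad\theta_v=\pm\tfrac19\|\omega_*^v\|,
$$

where $\tau_v\in\{0,\dots,K-1\}$ and the two signs are uniform. All choices are independent of each other and of the substitutes.

Fix the substitutes and a $v$ with $X_v\ne\varnothing$. By lemma 5(a), $|\Gamma_v(\tau_v)|\ge\|\omega_*^v\|/4$ with probability at least $1/64$. In that case $|u_v(y_v)|\ge\|\omega_*^v\|/8$ for at least one of the two choices of $y_v$, and one of the two choices of $\theta_v$ has the sign of $u_v(y_v)$. Thus $v$ enters the sum in lemma 4 with probability at least $1/256$.

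By (11), the loss averaged over the frames is at least $cW_1/k^2$. Now average over the substitutes as well. One of the finitely many frames then has expected loss at least $cW_1/k^2$.

*Deterministic substitutes.* Use (11) with $L=L_k$. Choose the classes in each $X_v$ so that they attain $\|\omega_*^v\|_{[L]}$. For any substitutes, lemma 5(b) shows that some signs satisfy

$$
\sum_{v\in B}\max_\tau|\Gamma_v(\tau)|\ge\frac1{4\sqrt3}\sum_{v\in B}\|\omega_*^v\|_{[L]}\ge\frac{W_L}{32\sqrt3}.
$$

Choose $y_v$ with $|u_v(y_v)|\ge\frac12\max_\tau|\Gamma_v(\tau)|$ and put $\theta_v=u_v(y_v)/2$. Lemma 4 gives a frame with

$$
\text{loss}\ge\frac1{32K^2}\sum_{v\in B}\max_\tau|\Gamma_v(\tau)|,\tag{18}
$$

which proves the second bound.

*Separate treatment.* Use (11) with $L=\infty$, put $g\equiv0$, and take all signs equal to $1$. A rule produces the same $\tilde F_x$ for all $x\in X^*$. At least $K/2>k$ values $\tau$ have $\chi_0(\tau)\ge0$. For one of them $\tilde F_x$ has no jump in $(\tau-\frac12,\tau+\frac12]$. Then $\Gamma_v(\tau)\ge\sum_{x\in X_v}\omega_x$ for every $v\in B$, and (18) applies again. ■

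This completes the proof of (4).

## 5. Example

Let each of $p$ starting events be joined to each of $p$ finishing events by a random activity of weight 1. There are $m=p^2$ random activities, and (4) gives the following orders.

| Discretization | Worst-case loss |
|---|---|
| deterministic, each activity separately | $p^2/k^2$ |
| deterministic, coordinated | $p^{3/2}\sqrt{\min\{p,\log k\}}\,/k^2$ |
| random, in expectation | $p^{3/2}/k^2$ |

To guarantee a sufficiently small loss $\eta$ per activity, separate treatment needs on the order of $\eta^{-1/2}$ realizations per activity. The random construction needs on the order of $p^{-1/4}\eta^{-1/2}$, and this is best possible. The advantage of deterministic coordination decreases with $k$ and is only a constant factor once $k\ge3^p$.

Bipartite networks also settle a more general question. Consider a simple recourse program

$$
a^{\mathsf T}z+\sum_{i}\mathsf E\big[q_i^+(Y_i-T_iz)^++q_i^-(T_iz-Y_i)^+\big]=\text{Min!},\qquad z\in P,\tag{19}
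$$

with a polytope $P\subset\mathbb R^n$ and at most $m$ random rows. Assume $q_i=q_i^++q_i^->0$ and $q_i\ell_i\le1$. The pair $(a,P)$ plays the role of the frame.

**Theorem 3:** *For* (19), *random substitutes with at most $k$ realizations per row attain expected loss at most*

$$
C\sqrt{nm}\,/k^2
$$

*in each frame. Suitable fixed substitutes attain loss at most*

$$
C\min\{m,\sqrt{nm\log k}\}/k^2
$$

*in all frames. For $2\le n\le m\le n^2$ both orders are best possible in the worst case, already for project networks. This remains true if a total of $km$ realizations may be distributed freely among the rows.*

**Proof:** For the upper bounds, repeat the proof of theorem 1 with lemma 2 in place of lemma 3. The alternative $Cm/k^2$ follows from $|e_i|\le h^2$.

For the lower bounds put $p=\lfloor n/2\rfloor$, and let $\delta$ be the largest power of two not exceeding $\min\{p,m/p\}$. Take $|A|=|B|=p$, and give every $v\in B$ arcs of weight 1 from $\delta$ different vertices of $A$. There are $m'=p\delta$ arcs, where $m/18\le m'\le m$. Hence the mean of the $k_x$ is at most $18k$.

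Use the data (13) with $18k$ in place of $k$, so that this mean is at most $K/16$. The frames of lemma 4 amount to box constraints and linear costs on the event times. They therefore give programs of the form (19).

For random substitutes take $g\equiv0$. All $\|\omega_*^v\|$ equal $\sqrt\delta$, and the bound of lemma 5(a) is affine in $\kappa_v$. The mean of the $\kappa_v$ is at most $K/16$, so the mean of these probability bounds is at least $1/64$. The first part of the proof of theorem 2 yields the loss

$$
c\,p\sqrt\delta/k^2\ge c\sqrt{nm}/k^2.
$$

For fixed substitutes let $L$ be the largest power of two not exceeding $\min\{\delta,L_k\}$. Divide each $X_v$ into $L$ classes of equal size. Then all $\beta_x$ coincide, so that only the mean of the $k_x$ enters when lemma 5(b) is summed over $v$. With (18) one obtains the loss

$$
c\,p\sqrt{\delta L}/k^2\ge c\min\{m,\sqrt{nm\log k}\}/k^2.\qquad■
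$$
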